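# Fluctuations and Critical Thresholds of Priority Routing in Deep Queueing Networks

Claude

*Autonomous unpublished manuscript*

We study how random fluctuations propagate through the priority levels of the Dual-Level JSQ-K policy of Fu and Modiano. The policy routes jobs along a spanning forest of a bipartite queueing network and uses no rates. Its analysis allows fluctuations to grow by a factor $4n$ per level, where $n$ is the number of nodes, and therefore takes the threshold $K$ exponential in the height of the forest. We ask whether this amplification really occurs.

On average, it is only polylogarithmic. On every forest with bounded batches and link rates bounded below, the queues deviate from their targets by $O(\log^3 n)$ per node, and on a long chain they deviate by $\Omega(\log n)$. The upper bound comes from a sample-path comparison between static priorities and a clairvoyant schedule. The same comparison gives a static priority rule for dynamic matching on forests a regret of $O(\epsilon^{-1}\log^4(2/\epsilon))$, whatever the size and height, where $\epsilon$ is the general position gap. Rare fluctuations are amplified polynomially. A threshold $K=O(n\log T)$ always gives logarithmic regret over a horizon $T$, and this order cannot be improved. We compute the critical threshold exactly for a class of forests that includes all chains.

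## 1 INTRODUCTION

Consider job dispatchers that feed parallel servers, where the utility of a job depends on its dispatcher and its server. The optimal fluid routing is supported on a spanning forest, each tree of which has one server with spare capacity. Fu and Modiano [1] showed that knowing this forest is enough for logarithmic regret. Their JSQ-K policy roots each tree at its slack server. Every node attends to its children first and passes what is left to its parent, and a stock of about $K$ jobs keeps each non-root server from idling.

Under such a policy, every node inherits the randomness of its whole subtree, distorted by all the queues below it. One may expect a bullwhip effect, as in a supply chain. The analysis in [1] allows for one, and uses $K=8(4n)^H\log T$ on a forest of height $H$. If anything like this were needed, the policy would be useless on sparse networks, whose forests can be very deep. This leads to our question: *how much do the priority levels amplify fluctuations?*

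The answer differs for typical and for rare fluctuations.

1. On every sample path, the time-averaged total deviation of the queues is within logarithmic factors of the total buffer needed by any clairvoyant schedule that keeps the link rates near their nominal values (Theorem 1).
2. With random arrivals and services, the mean deviation per node is therefore $O(\log^3 n)$ on every forest (Theorem 2). It is $\Omega(\log n)$ on a chain (Proposition 2). The upper bound also applies to dynamic matching (Corollary 1).
3. The threshold is governed by rare fluctuations, which we determine through a recursion on the forest (Theorem 3). On a balanced chain with $k$ dispatchers, the critical value of $K/\log T$ is asymptotic to $\sqrt k$. Halving the slack of the root raises it to $k$ (Corollary 2).

Section 2 gives the model, and Section 3 rewrites the policy as a tree of reflection maps. Section 4 compares the results with earlier work. Sections 5 and 6 treat typical and rare fluctuations, and Section 7 concludes. The longer proofs are in the appendices.

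## 2 MODEL AND PROBLEM FORMULATION

The network is a bipartite graph of dispatchers and servers, with $n$ nodes in total. In slot $t$, a batch of $a_u(t)$ jobs arrives at dispatcher $u$ and is routed or discarded. Server $m$ then completes up to $c_m(t)$ of its jobs. These variables are integers in $[0,C]$, independent across nodes and slots, and identically distributed over slots, with means $\lambda_u$ and $\mu_m$. Queues start empty and are recorded at the ends of slots.

A job from $u$ completed at $m$ has mean utility $v_{um}$. The regret of a policy is its shortfall in expected utility by time $T$ against the best policy that knows all arrivals and services in advance. The expected completion rates of any policy are feasible for

$$\mathcal P:\quad \max\sum_{u,m} v_{um}r_{um}\quad\text{s.t.}\quad \sum_m r_{um}\le\lambda_u,\quad \sum_u r_{um}\le\mu_m,\quad r\ge0,$$

so no policy earns more than $T\cdot OPT(\mathcal P)$.

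We assume that $\mathcal P$ has a unique optimal solution, which is non-degenerate and routes all jobs. By [1, Proposition 2], its positive links form a spanning forest with exactly one slack server in each tree. That server is the root.

For a node $w$, let $p(w)$ be its parent, $\mathrm{ch}(w)$ its children and $\mathcal T_w$ its subtree, and put $\chi_w=(-1)^{\mathrm{depth}(w)}$. Let $\nu_w$ be its arrival or service rate. Let $r_w$ be the optimal rate on the link to $p(w)$, or the slack if $w$ is a root. Thus $\nu_w=r_w+\sum_{z\in\mathrm{ch}(w)}r_z$. We use the parameters

$$\Delta=\min_w r_w,\qquad J=\lceil\log_2 2n\rceil,\qquad \Lambda=1+\log_2\frac{\max_w r_w}{\Delta},\qquad \rho=\frac{1+C\sum_w\nu_w}{\Delta}.$$

Note that $\rho\ge\max(2,\,Cn,\,1/\Delta)$.

**The JSQ-K policy [1].** Each server $m$ has a high-priority queue $Q^h_m$ fed by its children. Unless it is a root, it also has a low-priority queue $Q^l_m$ fed by its parent. It serves $Q^h_m$ first. Each dispatcher looks at the queue lengths left by the previous slot and handles its whole batch as follows.

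- If some child has a low-priority queue of length at most $K$, the batch joins the shortest such queue.
- Otherwise it joins the high-priority queue of the parent, if that queue has length at most $K$.
- Otherwise it is discarded.

The policy aims to keep the high-priority queues empty and the low-priority queues full. We define the *deviation* at a server $m$ and at a dispatcher $u$ by

$$X_m=Q_m^h,\qquad X_u=\sum_{m\in\mathrm{ch}(u)}\big(K+C-Q^l_m\big),$$

and write $\|X\|=\sum_w|X_w|$. Let $d_w$ be the number of children if $w$ is a dispatcher with children, and $d_w=1$ otherwise. Then $0\le X_w\le d_wK+Cn$.

We ask how large $\|X\|$ is on average, and how large $K$ must be for logarithmic regret. The forest is given, and we do not consider the problem of learning it.

## 3 PRELIMINARIES

### 3.1 The Leftover Processes

Let $S_w(t)$ be the cumulative arrivals or offered service of $w$. For any process $F$, write $F(s,t]=F(t)-F(s)$.

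**Proposition 1.** *There are nondecreasing processes $U_w,D_w$ starting at $0$, and constants $b_w\ge0$ with $\sum_w b_w\le 2Cn$, such that*

$$X_w(t)=X_w(0)+\sum_{z\in\mathrm{ch}(w)}U_z(t)-S_w(t)+U_w(t)-D_w(t)\ge0, \tag{1}$$

$$U_w(t-1,t]>0\ \Longrightarrow\ X_w(t)\le b_w, \tag{2}$$

$$D_w(t-1,t]>0\ \Longrightarrow\ X_w(t)\ge K-C. \tag{3}$$

*Given the initial queue lengths, $(X_w,U_w,D_w)$ depends only on $(S_z)_{z\in\mathcal T_w}$.*

*Proof.* For a server $m$, let $U_m$ count the offered service not used by $Q^h_m$, and let $D_m$ count the jobs discarded by its children. For a dispatcher $u$, let $U_u$ count the jobs not sent to its children, and let $D_u$ count the service wasted by its children. Then (1) is the balance equation of the queues that make up $X_w$.

The process $U_m$ grows only if $Q^h_m$ ends the slot empty, so we take $b_m=0$. The process $U_u$ grows only if all low-priority queues of its children began the slot above $K$, so we take $b_u=2C|\mathrm{ch}(u)|$. A discard requires $Q^h_m(t-1)>K$, and waste requires $Q_m^l(t)=0$, which gives (3). The last assertion follows by induction from the leaves. ∎

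We call an increase of some $D_w$ a *loss*. A *lossless system* is any pair $(X,U)$, with each $U_w$ nondecreasing from $0$, that satisfies (1) and (2) with $D=0$.

### 3.2 Two Sample-Path Bounds

Let $\mathcal R[f](t)=\max_{0\le s\le t}f(s)^+$. This map is 1-Lipschitz in the supremum norm.

**Lemma 1.** *In a lossless system,*

$$0\le U_w-\mathcal R\Big[S_w-\sum_{z\in\mathrm{ch}(w)}U_z-X_w(0)\Big]\le b_w .$$

*Proof.* Let $f$ be the bracketed function, so that $U_w-f=X_w\ge0$. Since $U_w$ is nonnegative and nondecreasing, $U_w\ge\mathcal R[f]$. If $U_w(t)>0$, let $s\le t$ be its last slot of increase. Then $U_w(t)=U_w(s)\le f(s)+b_w$ by (2). ∎

Thus uniform errors in the leftover processes add along the tree and do not multiply. We also need a crude bound on the deviation. Put

$$M_w(t)=\max_{0\le s\le t}\Big\{\big|S_w(s,t]-\nu_w(t-s)\big|-\frac{\Delta}{2n}(t-s)\Big\},\qquad \mathcal M(t)=2n\sum_w\big(M_w(t)+b_w\big).$$

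**Lemma 2.** *If $t'<t$, no loss occurs in $(t',t]$, and $t-t'\ge 2\|X(t')\|/\Delta$, then $\|X(t)\|\le\mathcal M(t)$.*

The proof is in Appendix A.

### 3.3 Two Chains

The *balanced chain* is the path $m_0,u_1,m_1,\dots,u_k,m_k$. Every dispatcher receives two jobs per slot. Server $m_0$ offers one unit of service per slot, and every other server offers $1$ or $3$ with equal probability. The link $u_km_k$ has utility $1$, and all other links have utility $2$.

The dual solution equal to $0$ at $m_k$ and $1$ elsewhere shows that the unique optimum puts rate $1$ on every link. The root is $m_k$, with slack $1$.

The *narrow chain* differs only in that the root offers $1$ or $2$ with equal probability. Its slack is $1/2$.

## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

For fixed $C$ and $\Delta$, the results read as follows.

| | Every forest | Balanced chain | Narrow chain |
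|---|---|---|---|
| Mean deviation per node | $O(\log^3n)$ | $\Omega(\log k)$ and $O(\log^3k)$ | $O(\log^3k)$ |
| Critical $K/\log T$ | $O(n)$ | $\sim\sqrt k$ | $\sim k$ |

The first row is the main result. Lemma 1 controls the *signed* sum of the deviations over a subtree. That sum can be of order $n$, so recovering each deviation as a difference of such sums gives a total of order $n^2$ at best. The task is to rule out large deviations of opposite signs that hide one another.

### 4.2 Discussion

**4.2.1 Threshold policies.** Bell and Williams [2] studied tree-based priorities with logarithmic thresholds in heavy traffic. Their thresholds, like the tolerances in [1], are enlarged from each level to the next. Teh and Ward [3] identified critical logarithmic thresholds in a small routing model. Van Kempen et al. [4] address the learning side of a related model with randomized routing. These works concern a fixed network and do not determine the effect of its depth.

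**4.2.2 Static priorities in dynamic matching.** Kerimov, Ashlagi and Gurvich showed that regret of order $1/\epsilon$ can be unavoidable [5], and that a static priority rule has bounded regret on trees [6]. The closest work is by Kerimov, Qian, Yang and Yu [7], who give explicit regret bounds for static priorities. To our knowledge, the available bounds for such rules grow exponentially with the height. Corollary 1 removes the dependence on height and size, at the price of logarithmic factors in $1/\epsilon$. Its last step, from long-run averages to all times, uses an $\ell^1$ contraction in the manner of [7].

**4.2.3 Multiscale balancing.** Polylogarithmic balance in one dimension is attained by specially designed rules, both for graphical allocation [8, 9] and for spatial matching [10]. We show that a given local rule, which uses no rates, attains it on average. The clairvoyant schedule of Lemma 3 uses the familiar device of smoothing contrasts between sibling blocks, as in [8]. Proposition 2 adapts the lower bound of Ajtai, Komlós and Tusnády [11], in the form presented in [12]. Kanoria [13] brought that bound to dynamic matching. The new ingredient is Theorem 1, which interpolates between two classical contraction properties of order-preserving maps, in the supremum norm and in $\ell^1$ [14].

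**4.2.4 Effective bandwidths.** Once Proposition 1 is available, Theorem 3 follows the effective-bandwidth method of Chang [15, 16] for in-tree networks. Here a node passes on its unused capacity instead of its departures.

## 5 THE AVERAGE DEVIATION

### 5.1 Comparison with a Clairvoyant Schedule

**Definition 1.** A *reference flow* on $[0,T]$ with buffers $(k_w)$ is a family of real sequences $R_w$, with $R_w(0)=0$, such that for $1\le t\le T$,

$$\frac{r_w}2\le R_w(t-1,t]\le\frac{3r_w}2,\qquad \Big|S_w(t)-R_w(t)-\sum_{z\in\mathrm{ch}(w)}R_z(t)\Big|\le k_w .$$

A reference flow may be chosen with knowledge of the whole sample path.

**Theorem 1.** *Consider a lossless system on $[0,T]$ and any reference flow for the same $S$. Let $\beta=\sum_w(k_w+b_w)$ and $A=\beta+\|X(0)\|$. Then*

$$\frac1T\sum_{t=1}^T\|X(t)\|\le157\,\Lambda J\beta+\frac{60\,n^2A(1+A/\Delta)}{T}.$$

No probabilistic assumption is made. The proof is in Appendix B.

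*Idea of the proof.* Cut the forest at about $2^j$ nodes, into pieces whose total buffer is at most $2^{-j}\beta$. Inside each piece, replace $S$ by the input that the reference flow serves exactly. This changes each leftover process by at most $2^{-j}\beta$.

In the modified system, consecutive nonzero deviations of opposite signs drain each other. Only the single input of a piece can replenish them, so each piece has $O(1)$ sign changes on average. Summation by parts then shows that passing from scale $j$ to scale $j-1$ costs about $2^j\cdot2^{-j}\beta=\beta$. The finest system is essentially the true one, and the coarsest becomes empty.

### 5.2 Random Arrivals and Services

The upper bound uses only that the increments of $S$ are i.i.d. over slots and satisfy

$$\mathbb E\exp\sum_wf_w\big(S_w(1)-\nu_w\big)\le\exp\Big(C\sum_w\nu_wf_w^2\Big)\qquad\text{when }\max_w|f_w|\le1/C, \tag{4}$$

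and that losses are rare. In our model (4) follows from independence and from $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma 3.** *Assume (4), and let $L\ge1$. With probability at least $1-4nTe^{-L}$, there is a reference flow on $[0,T]$ with $k_w=36\,C\nu_wJL/\Delta$.*

**Theorem 2.** *There is an absolute constant $c$ with the following property. Fix any network, and let $K\to\infty$ and $T/K^3\to\infty$, for example with $K=\lceil\kappa\log T\rceil$ for any $\kappa>0$. Then JSQ-K satisfies*

$$\limsup\frac1T\sum_{t=1}^T\mathbb E\|X(t)\|\le c\,\rho\,\Lambda J^2\log\rho .$$

*For fixed $C$ and $\Delta$, the right side is $O(n\log^3n)$.*

Both statements are proved in Appendix C. Some growth with the depth is unavoidable, as we show in Appendix D.

**Proposition 2.** *There is an absolute constant $c'>0$ such that, on the balanced chain with $k$ large and in the same limit,*

$$\liminf\frac1T\sum_{t=1}^T\mathbb E\|X(t)\|\ge c'k\log k .$$

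### 5.3 Dynamic Matching

In two-way dynamic matching [6, 7], one agent arrives per slot and has type $w$ with probability $\nu_w$. Agents may wait, and matching a compatible pair $e$ of types earns $v_e\in(0,1]$. The fluid program maximizes $\sum_ev_ex_e$ over $x\ge0$ subject to $\sum_{e\ni w}x_e\le\nu_w$.

Suppose it has a non-degenerate optimal basic solution whose positive links form a forest. Let $\epsilon$ be the smallest basic variable. By linear independence and counting, each tree has exactly one type with positive slack, which is its root.

Consider the following static rule. An arriving agent is matched to a waiting agent of a child type if there is one. Otherwise it waits, or is discarded if its type is a root.

**Corollary 1.** *At every time $t$, the expected number of waiting agents and the expected regret against the best matching in hindsight are both $O(\epsilon^{-1}\log^4(2/\epsilon))$, with an absolute constant.*

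*Proof.* Let $X_w$ count the waiting agents whose types are children of $w$. Let $U_w$ count the agents of type $w$ not matched on arrival. This is a lossless system with $b=0$ and $X(0)=0$. Condition (4) holds with $C=1$, and we have $\Delta=\epsilon$, $\rho=2/\epsilon$ and $n\le1/\epsilon$. By Lemma 2 and inequality (11) of Appendix C, the long-run average of $G(t)=\mathbb E\|X(t)\|$ obeys the stated bound.

In each slot, $X_w(t)$ and $U_w(t-1,t]$ are the positive and negative parts of

$$X_w(t-1)+\sum_{z\in\mathrm{ch}(w)}U_z(t-1,t]-S_w(t-1,t].$$

We have $|x^+-y^+|+|x^--y^-|=|x-y|$. Summing over $w$ shows that the $\ell^1$ distance between two copies with the same arrivals never increases. Compare the system with a copy restarted empty at time $s$. This gives $G(t)\le G(t+s)+G(s)$, and averaging over $s$ bounds $G(t)$.

Finally, let $y\ge0$ be an optimal dual solution. It vanishes at the roots and is tight on the for$ $est, so $y\le1$. No matching earns more than $\sum_wy_wS_w(t)$. The rule earns this amount minus the prices of the waiting agents. ∎

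## 6 THE CRITICAL THRESHOLD

### 6.1 A Recursion on the Forest

Let $\varphi_w(\theta)=\log\mathbb Ee^{\theta S_w(1)}$. From the leaves upward, define for real $\theta$

$$\Phi_w(\theta)=\varphi_w(\theta)+\sum_{z\in\mathrm{ch}(w)}\Gamma_z(-\theta),\qquad \Gamma_w(\theta)=\min_{\eta\ge\theta}\Phi_w(\eta). \tag{5}$$

By induction, both functions are convex and continuously differentiable, vanish at $0$, and have slope $r_w$ there. Moreover $\Gamma_w'=(\Phi_w')^+$. Put

$$\theta_w=\sup\{\theta:\Phi_w(-\theta)\le0\}\in(0,\infty],\qquad \kappa^+=\max_w\frac1{\theta_w},\qquad\kappa^-=\max_w\frac1{d_w\theta_w}.$$

**Theorem 3.** *Fix the network, and let $K=\lceil\kappa\log T\rceil$ with $\kappa>0$.*

*(a) If $\kappa>\kappa^+$, the regret of JSQ-K is $O(\log T)$.*

*(b) If $\kappa<\kappa^-$, it is at least $T^{1-\kappa/\kappa^--o(1)}$.*

If no dispatcher has more than one child, then $\kappa^-=\kappa^+$ is the exact critical value. Appendix E proves the theorem through the following lemma, which does not use Section 5.

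**Lemma 4.** *Let $0<\theta<\min_w\theta_w$. There are a time $t_0=O(K)$ and a polynomial $P$, depending on the network and $\theta$, such that from every reachable initial state,*

$$\mathbb P\big(\max_wX_w(t)\ge x\big)\le P(K)e^{-\theta x}\qquad\text{for all }t\ge t_0\text{ and }0\le x\le K.$$

By (3), a loss then occurs in any given slot $t\ge t_0$ with probability $O(P(K)e^{-\theta K})$.

### 6.2 Dependence on the Network

**Corollary 2.** *Every network has $\kappa^+\le C^2n/(8\Delta)$. As $k\to\infty$, the critical value is $(1+o(1))\sqrt k$ on the balanced chain and $(1+o(1))k$ on the narrow chain.*

*Proof.* Using $\Gamma\le\Phi$ repeatedly, and then Hoeffding's lemma, gives $\Phi_w(-\theta)\le-r_w\theta+nC^2\theta^2/8$. This proves the first claim.

For the chains, let $\theta\ge0$ and put

$$\ell(\theta)=\log\cosh\theta,\qquad G_i(\theta)=\min_{0\le\eta\le\theta}\{i\,\ell(\eta)-\eta\}.$$

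Since $\ell$ is increasing, $\min_{0\le\eta\le\theta}\{\ell(\eta)+G_{i-1}(\eta)\}=G_i(\theta)$. We have $\Phi_{m_0}(-\theta)=\Phi_{u_1}(-\theta)=-\theta$. Induction in (5) shows that on the balanced chain, for $i\ge1$, both $\Phi_{m_i}(-\theta)$ and $\Phi_{u_{i+1}}(-\theta)$ equal $\ell(\theta)+G_{i-1}(\theta)$. This increases with $i$, so the root has the smallest $\theta_w$. For $x>0$,

$$k\,\Phi_{m_k}(-x/\sqrt k)\to(x^2-1)/2 .$$

On the narrow chain, only the root changes. It has $\Phi_{m_k}(-\theta)=\theta/2+\ell(\theta/2)+G_{k-1}(\theta)$, so

$$k\,\Phi_{m_k}(-x/k)\to x/2+\min_{0\le y\le x}(y^2/2-y).$$

Both limits change sign at $x=1$. ∎

**Remark.** The dependence on $\Delta$ is also necessary. Take one dispatcher with Bernoulli$(1/2)$ arrivals and one server with Bernoulli$(1/2+\Delta)$ service. Then $1/\kappa^-=\log\frac{1+2\Delta}{1-2\Delta}$. Thus the constant in $K$ cannot be independent of $\Delta$, contrary to the remark after the proof of Theorem 1 in [1]. The existence of a logarithmic threshold, which that theorem asserts, is unaffected.

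## 7 CONCLUSION

The priority levels of JSQ-K amplify fluctuations far less than the existing analysis allows. The mean deviation per node is polylogarithmic on every forest. The rare deviations that determine the threshold grow at most linearly with the number of nodes, and can grow that fast.

Two gaps remain. On the balanced chain, we have not determined the order of the mean deviation between $\log k$ and $\log^3k$. When a dispatcher has several children, our bounds on the critical threshold can differ by a factor of up to $\max_wd_w$.

## REFERENCES

[1] X. Fu and E. Modiano. "Joint learning and control in stochastic queueing networks with unknown utilities." *Proc. ACM Meas. Anal. Comput. Syst.* 6(3), Article 58, 2022.

[2] S. L. Bell and R. J. Williams. "Dynamic scheduling of a parallel server system in heavy traffic with complete resource pooling: asymptotic optimality of a threshold policy." *Electronic Journal of Probability* 10, 2005.

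[3] Y.-C. Teh and A. R. Ward. "Critical thresholds for dynamic routing in queueing networks." *Queueing Systems* 42, 2002.

[4] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. "Learning payoffs while routing in skill-based queues." arXiv:2412.10168.

[5] S. Kerimov, I. Ashlagi, and I. Gurvich. "Dynamic matching: characterizing and achieving constant regret." *Management Science* 70, 2024.

[6] S. Kerimov, I. Ashlagi, and I. Gurvich. "On the optimality of greedy policies in dynamic matching." *Operations Research* 73, 2025.

[7] S. Kerimov, P. Qian, M. Yang, and S. H. Yu. "Optimal regret for dynamic matching with static priorities." arXiv:2503.09762.

[8] N. Bansal and O. Feldheim. "The power of two choices in graphical allocation." *STOC*, 2022.

[9] O. Okechukwu. "Sharper bounds for graphical two-choice allocation." arXiv:2611.01369.

[10] Y. Kanoria. "Near-clairvoyant dynamic two-sided matching on the line." arXiv:2611.39087.

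[11] M. Ajtai, J. Komlós, and G. Tusnády. "On optimal matchings." *Combinatorica* 4, 1984.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Second edition, Springer, 2021.

[13] Y. Kanoria. "Dynamic spatial matching." arXiv:2105.07329.

[14] M. G. Crandall and L. Tartar. "Some relations between nonexpansive and order preserving mappings." *Proc. Amer. Math. Soc.* 78, 1980.

[15] C.-S. Chang. "Stability, queue length, and delay of deterministic and stochastic queueing networks." *IEEE Transactions on Automatic Control* 39, 1994.

[16] C.-S. Chang. "Sample path large deviations and intree networks." *Queueing Systems* 20, 1995.

## A PROOF OF LEMMA 2

Shift time so that $t'=0$, which can only decrease $M_w=M_w(t)$. For $0\le s\le t$, let $e_w(s)=S_w(s,t]-\nu_w(t-s)$. Define $V_w$ from the leaves upward by

$$V_w+\sum_{z\in\mathrm{ch}(w)}V_z=X_w-e_w .$$

By (1) and induction, $V_w(s)-U_w(s)+r_ws$ does not depend on $s$. Put

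$$\phi_w(s)=\sum_{z\in\mathcal T_w}\Big[M_z+b_z+\Big(\frac\Delta{2n}+\frac{X_z(0)}t\Big)(t-s)\Big].$$

This function is affine with slope in $[-\Delta,0]$, and $|V_w(0)|\le\phi_w(0)$.

We show by induction from the leaves that $|V_w|\le\phi_w$. The lower bound follows from $X_w\ge0$. For the upper bound at time $s$, let $s'\le s$ be the last slot in which $U_w$ increased, or $0$ if there is none. By (2), or by the bound at time $0$, we have $V_w(s')\le\phi_w(s')$. Hence

$$V_w(s)=V_w(s')-r_w(s-s')\le\phi_w(s).$$

Since $e_w(t)=0$, we obtain $\|X(t)\|\le2\sum_w\phi_w(t)\le\mathcal M(t)$. ∎

## B PROOF OF THEOREM 1

Call $k_w+b_w$ the *weight* of $w$, and let $S'_w=R_w+\sum_{z\in\mathrm{ch}(w)}R_z$. Since $\mathcal R[R_w]=R_w$, Lemma 1 and induction bound $|U_w-R_w|$ by $\sum_{z\in\mathcal T_w}(k_z+b_z+X_z(0))$. With (1), this gives

$$|U_w(t)-R_w(t)|\le A,\qquad\|X(t)\|\le(2n+1)A. \tag{6}$$

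**Step 1: Cutting the forest.** Given a set of marked nodes, a *piece* is a connected component of the unmarked nodes. An *input* of a piece is a marked node whose parent lies in it. The *spine* of a piece consists of its nodes that are ancestors of an input. The other nodes of the piece have no marked descendant.

Let $a_j=2^{-j}\beta$. For $0\le j\le J$, we choose a marked set $F_j$ such that:

(i) every piece has weight at most $a_j$;

(ii) every piece has at most one input $z$, and $r_w\ge r_z/2$ on its spine;

(iii) $|F_j|\le2^{j+1}\Lambda$.

Take $F_0$ empty and let $F_J$ contain all nodes. For $0<j<J$, mark in three rounds.

First, visit the nodes from the leaves upward. Mark a node if its weight, plus that of the unmarked nodes joined to it from below through unmarked nodes, exceeds $a_j$. This gives (i). The sets charged to different marks are disjoint, so there are at most $2^j$ marks.

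Second, mark the least common ancestor of every two marked nodes in the same tree. This at most doubles the count and makes the set closed under least common ancestors. A piece with two inputs would contain their least common ancestor, so each piece now has at most one.

Third, walk up each spine from its input. Mark a node whenever its rate $r_w$ is less than half that of the last marked node on the walk. This adds at most $\Lambda-1$ marks per spine, and gives (ii) and (iii).

**Step 2: The intermediate systems.** For each $j$, define from the leaves upward

$$U^j_w=\begin{cases}U_w,&w\in F_j,\\[2pt] \mathcal R\big[S'_w-\sum_{z\in\mathrm{ch}(w)}U^j_z-X_w(0)\big],&w\notin F_j,\end{cases}$$

and put $X^j_w=X_w(0)+\sum_{z\in\mathrm{ch}(w)}U^j_z-S'_w+U^j_w$ for all $w$. Lemma 1 and (i) give

$$|U^j_w(t)-U_w(t)|\le a_j. \tag{7}$$

Also $|X_w^J-X_w|\le k_w$, so $\|X(t)\|\le\|X^J(t)\|+\beta$.

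An unmarked node has $X^j_w\ge0$. Call it *busy* at time $t$ if $X_w^j(t)>0$. In that case $U^j_w(t-1,t]=0$.

Let $g^j_w=\chi_w(R_w-U^j_w)$ and $q_w^j=\chi_wX^j_w$. Since $\chi$ alternates along links,

$$q^j_w=\chi_wX_w(0)+\sum_{z\in\mathrm{ch}(w)}g^j_z-g^j_w.$$

For any numbers $\sigma_w$, with the convention $\sigma_{p(w)}=0$ when $w$ is a root, summation by parts gives

$$\sum_w\sigma_wq^j_w(t)=\sum_w\sigma_w\chi_wX_w(0)+\sum_w(\sigma_{p(w)}-\sigma_w)\,g^j_w(t). \tag{8}$$

**Step 3: Sign changes are rare.** Call a busy node $w$ *active* unless it has a busy proper ancestor in its piece and the nearest one has sign $\chi_w$.

Fix $j$, a piece $P$ and a time $t$. Let $W(s)=\sum_{w\in P}X^j_w(s)$. Put $\sigma_w=0$ outside $P$. Inside $P$, put $\sigma_w=\chi_w$ if $w$ is busy at time $t$, and $\sigma_w=\sigma_{p(w)}$ otherwise. Then

$$W(t)=\sum_w\sigma_wq^j_w(t),\qquad W(t-1)\ge\sum_w\sigma_wq^j_w(t-1).$$

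The difference $\sigma_{p(w)}-\sigma_w$ vanishes except at active nodes and at the input $z$. An active node has $\sigma_{p(w)}\in\{0,-\chi_w\}$ and $g^j_w(t-1,t]=\chi_wR_w(t-1,t]$. Hence (8) yields

$$W(t)-W(t-1)\le R_z(t-1,t]+U_z(t-1,t]-\frac12\sum_{w\in P\text{ active at }t}r_w, \tag{9}$$

where the input terms are absent if $P$ has no input.

Consider first $j=0$. There are no inputs, so (9) gives $\|X^0(t)\|\le A$. Suppose that $X^0$ vanishes at all proper descendants of $w$ from time $t'$ on. Their processes $g^0$ are then constant. In every later slot at whose end $w$ is busy, $X^0_w$ has therefore decreased by at least $\Delta/2$. By induction on the height, $X^0(t)=0$ for all $t\ge t_1:=n\lceil2A/\Delta\rceil$.

For general $j$, an unmarked node off the spine evolves as in system $0$. So after time $t_1$, all active nodes lie on spines. For a piece with input $z$, summing (9) and using (6) gives

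$$\frac12\sum_{t\le T}\ \sum_{w\in P\text{ active at }t}r_w\le W(0)+R_z(T)+U_z(T)\le2A+3r_zT.$$

At most $|F_j|$ pieces have an input. Let $\mathcal A_j(t)$ be the number of active nodes in system $j$. By (ii),

$$\sum_{t_1<t\le T}\mathcal A_j(t)\le|F_j|\,(12T+8A/\Delta). \tag{10}$$

**Step 4: Comparing consecutive scales.** Fix $j\ge1$ and $t$. Now let $\sigma_w$ be the sign of $q^j_w(t)$ if $w$ is marked or busy in system $j$, and $\sigma_w=\sigma_{p(w)}$ otherwise. Then $\sum_w\sigma_wq_w^j(t)=\|X^j(t)\|$, and $\sigma_w\ne\sigma_{p(w)}$ only at marked or active nodes.

By (7), $|g^j_w-g_w^{j-1}|\le3a_j$. Applying (8) to both systems,

$$\|X^j(t)\|-\|X^{j-1}(t)\|\le\sum_w(\sigma_{p(w)}-\sigma_w)\big(g^j_w(t)-g^{j-1}_w(t)\big)\le6a_j\big(|F_j|+\mathcal A_j(t)\big).$$

Sum over $1\le j\le J$ and $t_1<t\le T$. We use (10), together with $a_j|F_j|\le2\Lambda\beta$ and $\sum_{j\ge1}a_j|F_j|\le n\beta$. The result is

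$$\sum_{t_1<t\le T}\|X(t)\|\le\beta T+156\,\Lambda J\beta T+48\,n\beta A/\Delta.$$

By (6), the slots up to $t_1$ contribute at most $6n^2A(1+A/\Delta)$. ∎

## C PROOFS OF LEMMA 3 AND THEOREM 2

*Proof of Lemma 3.* List the nodes in depth-first order, so that every subtree is an interval. Give node $w$ the mass $\alpha_w=C\nu_w$. Bisect the list recursively into halves of nearly equal length. For each split $I=I'\cup I''$, put

$$\psi_I=\frac{\mathbf 1_{I'}}{\alpha(I')}-\frac{\mathbf 1_{I''}}{\alpha(I'')},\qquad\omega_I=\Big(\frac1{\alpha(I')}+\frac1{\alpha(I'')}\Big)^{-1}.$$

Add one more index $I=0$, with $\omega_0=\sum_w\alpha_w$ and $\psi_0=1/\omega_0$. The $\psi_I$ form an orthogonal basis of $\ell^2(\alpha)$, with squared norms $1/\omega_I$. They satisfy $|\psi_I|\le1/\omega_I$ and $\omega_I\ge C\Delta/2$.

Let $B_w(t)=\chi_w(\nu_wt-S_w(t))$ and $\hat B_I=\omega_I\sum_w\psi_I(w)B_w$, extended by zero to negative times. Then $B_w=\alpha_w\sum_I\psi_I(w)\hat B_I$. Put $\tau=128JL/\Delta^2$ and $\tau_I=\lceil\tau\omega_I\rceil\le2\tau\omega_I$. Define

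$$\tilde B_w(t)=\alpha_w\sum_I\frac{\psi_I(w)}{\tau_I}\sum_{i=0}^{\tau_I-1}\hat B_I(t-i),\qquad R_w(t)=r_wt-\chi_w\sum_{z\in\mathcal T_w}\tilde B_z(t).$$

Then $|S_w-R_w-\sum_{z\in\mathrm{ch}(w)}R_z|=|B_w-\tilde B_w|$.

Consider a sum $Z=\sum_{I,i}x_{I,i}\,\hat B_I(t-i-1,t-i]$ with deterministic coefficients. By (4) and orthogonality, $\mathbb Ee^{\theta Z}\le e^{v\theta^2}$ for $|\theta|\le1/b$, where

$$v=\sum_{I,i}x_{I,i}^2\,\omega_I,\qquad b=C\max_i\sum_I|x_{I,i}|.$$

Chernoff's bound gives $|Z|\le2\sqrt{vL}+2bL$ with probability at least $1-2e^{-L}$. We apply this twice.

- For $Z=(B_w(t)-\tilde B_w(t))/\alpha_w$, at most $J$ indices $I$ occur. Each has at most $\tau_I$ coefficients, of size at most $1/\omega_I$. So $v\le2\tau J$ and $b\le2J/\Delta$, and $|Z|\le36JL/\Delta$.
- For $Z=R_w(t-1,t]-r_w$, note that $\sum_{z\in\mathcal T_w}\alpha_z\psi_I(z)$ lies in $[-1,1]$ and is nonzero for at most $2J$ indices. Each has $\tau_I$ coefficients, of size at most $1/\tau_I$. So $v\le2J/\tau$ and $b\le4J/(\tau\Delta)$, and $|Z|\le\Delta/4+\Delta/16\le r_w/2$.

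A union bound over $w$ and $t$ completes the proof. ∎

*Proof of Theorem 2.* Apply the maximal inequality for exponential supermartingales to the time-reversed increments of $S_w$. By (4), it gives $\mathbb P(M_w(t)\ge x)\le2e^{-\theta x}$ with $\theta=\Delta/(2nC\nu_w)\ge1/(2n\rho)$. Hence $(\mathbb E\mathcal M(t)^2)^{1/2}\le12\rho^4$ for all $t$.

Let $T_0=\lceil\rho^{11}\rceil$ and $L=20\log\rho$. Let $\mathcal N_t$ be the event that no loss occurs in $(t,t+T_0]$ and that $\|X(s)\|\le\mathcal M(s)$ for $t\le s\le t+T_0$.

Apply Lemma 3 to this window. It fails with probability at most $8\rho^{-8}$. By Cauchy–Schwarz, failure contributes $O(1)$ to each $\mathbb E[\|X(s)\|;\mathcal N_t]$.

On $\mathcal N_t$, when Lemma 3 succeeds, Theorem 1 applies with $\beta\le38\rho JL$ and $A\le\beta+\mathcal M(t)$. Its remainder term has expectation $O(\rho^2\cdot\rho\cdot\rho^8/T_0)=O(1)$. Therefore

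$$\frac1{T_0}\sum_{s=t+1}^{t+T_0}\mathbb E\big[\|X(s)\|;\,\mathcal N_t\big]\le c\,\rho\,\Lambda J^2\log\rho. \tag{11}$$

Under JSQ-K, $\|X\|=O(K)$ always, where constants now depend on the network. For large $K$ and $t\ge K^2$, Lemma 2 shows that $\mathcal N_t$ holds if there is no loss in $(t-K^2,t+T_0]$. By Lemma 4, this fails with probability $e^{-\Omega(K)}$, uniformly in $t\ge t_0+K^2$.

Tile the horizon after time $t_0+K^2$ by windows of length $T_0$. The slots not covered add $O(K^3/T)$ to the average, and the complements of the events $\mathcal N_t$ add $O(K)e^{-\Omega(K)}$. Both tend to zero. ∎

## D PROOF OF PROPOSITION 2

Let $q_x=X_{m_x}-X_{u_x}$, let $\xi_x(t)=2-c_{m_x}(t)$, and let $\zeta_x(t)=1-U_{m_x}(t-1,t]$. For $1\le x\le k$, the $\xi_x(t)$ are independent signs. Also $|\zeta|\le2$. In a slot without loss, (1) gives

$$q_x(t)-q_x(t-1)=\xi_x(t)+\zeta_{x-1}(t)-\zeta_x(t).$$

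Put $h=\lfloor\log_2k\rfloor$ and $\tau=\lfloor h/6400\rfloor$, and assume $\tau\ge1$. Consider the lattice box $(0,2^h]\times(0,\tau2^h]$, with time counted from any slot after $t_0$. Let $\partial_x,\partial_t$ denote backward differences. If $f$ vanishes on the four sides of the box and no loss occurs, summation by parts gives

$$\sum f\xi\le\sum|q_x(t-1)|\,|\partial_tf(x,t)|+2\sum|\partial_xf|. \tag{12}$$

For $1\le j\le h$, tile the box by rectangles $I=(a,a+2^j]\times(b,b+\tau2^j]$. With $\vartheta(y)=\min(y,1-y)^+$, let

$$\phi_I(x,t)=2^j\,\vartheta\Big(\frac{x-a}{2^j}\Big)\vartheta\Big(\frac{t-b}{\tau2^j}\Big),\qquad Z_I=\sum\phi_I\xi.$$

Build $f$ from large rectangles to small ones. Call $I$ *alive* if all larger rectangles containing it are alive and the sum built so far has $|\partial_tf|\le4\sqrt h/\tau$ on $I$. For each alive rectangle, add $\mathrm{sign}(Z_I)\phi_I$. The final function has $|\partial_tf|\le5\sqrt h/\tau$.

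For fixed $x$, the terms of $\partial_tf$ are orthogonal Haar functions of $t$, of size at most $1/(2\tau)$. Likewise, for fixed $t$, the terms of $\partial_xf$ are orthogonal and of size at most $1/2$. So the mean squares of $\partial_tf$ and $\partial_xf$ over the box are at most $h/(4\tau^2)$ and $h/4$.

On a rectangle of level $j$, the contribution of larger rectangles to $\partial_tf$ varies by at most $\sum_{i>j}2^{j-i}/\tau\le1/\tau$. Thus $|\partial_tf|\ge3\sqrt h/\tau$ throughout every maximal dead rectangle. By Chebyshev's inequality, dead rectangles cover at most $1/36$ of the box.

At level $j$ we have $\|Z_I\|_2\ge4^j\sqrt\tau/12$, and Khintchine's inequality gives $\mathbb E|Z_I|\ge\|Z_I\|_2/\sqrt3$. By Cauchy–Schwarz, omitting the dead rectangles costs at most $\|Z_I\|_2/6$ per rectangle on average. Each level therefore contributes at least $1/(40\sqrt\tau)$ per lattice point to $\mathbb E\sum f\xi$.

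By Lemma 4, the probability of a loss during the box tends to zero as $K\to\infty$. Let $\bar q$ be the average of $\mathbb E|q_x(t-1)|$ over the box. Taking expectations in (12),

$$2\sqrt h\le\frac h{40\sqrt\tau}\le\frac{5\sqrt h}\tau\,\bar q+\sqrt h+o(1).$$

So $\bar q\ge\tau/5-o(1)$. Since $\|X\|\ge\sum_x|q_x|$ and $2^h\ge k/2$, tiling the horizon by such boxes proves the claim. ∎

## E PROOFS OF LEMMA 4 AND THEOREM 3

Here constants may depend on the network. We write $\mathrm{poly}(K)$ for a polynomial that does not depend on the initial state.

*Proof of Lemma 4.* Let $\tau=c_1K$ for a large integer $c_1$, and put $t_w=(1+\mathrm{height}(\mathcal T_w))\tau$ and $t_0=(n+1)\tau$. By the Markov property, it suffices to treat $t=t_0$.

Let $E_w$ be the event that every $z\in\mathcal T_w$ has $X_z\le b_z$ at some time in $[t_z-\tau,t_z]$ and has $D_z(t_z,t_0]=0$. Put $E_w'=\bigcap_{z\in\mathrm{ch}(w)}E_z$ and $N_w=S_w-\sum_{z\in\mathrm{ch}(w)}U_z$. We claim that for each fixed real $\eta$,

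$$\mathbb E\big[e^{\eta U_w(s,t]};E_w\big]\le\mathrm{poly}(K)\,e^{(t-s)\Gamma_w(\eta)}\qquad(t_w\le s\le t\le t_0). \tag{13}$$

Assume this for the children of $w$. Their subtrees are independent of one another and of $S_w$, so

$$\mathbb E\big[e^{\eta N_w(s,t]};E'_w\big]\le\mathrm{poly}(K)\,e^{(t-s)\Phi_w(\eta)}\qquad(t_w-\tau\le s\le t\le t_0). \tag{14}$$

Let $\eta\ge0$. On $E_w$, Lemma 1 gives $U_w(s,t]\le b_w+\max_{s\le t'\le t}N_w(s,t']$. Summing (14) over $t'$ proves (13), because $\Gamma_w(\eta)=\Phi_w(\eta)\ge0$.

Let $\eta<0$. Suppose $X_w\le b_w$ at some time in $[t_w-\tau,t_w]$, and let $s'\le s$ be the last time at which $X_w\le b_w$. Then $U_w(s',s]=0$, and (1) gives, whether or not losses occur,

$$U_w(s,t]\ge N_w(s',t]-b_w,\qquad X_w(s)\le b_w-N_w(s',s]. \tag{15}$$

Choose $\eta'\in[\eta,0]$ with $\Phi_w(\eta')=\Gamma_w(\eta)\le0$. Bound $e^{\eta U_w(s,t]}$ by $e^{\eta'U_w(s,t]}$, apply (15), and sum (14) at $\eta'$ over $s'$. This completes the proof of (13).

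Next, $\Phi_w(-\theta)<0$ by convexity. If $X_w>b_w$ throughout $[t_w-\tau,t_w]$, then (1) and (2) give $N_w(t_w-\tau,t_w]\le n(K+C)$. By (14), this occurs together with $E_w'$ with probability at most

$$\mathrm{poly}(K)\,e^{\theta n(K+C)+\tau\Phi_w(-\theta)}\le\mathrm{poly}(K)\,e^{-\theta K},$$

provided $c_1$ is large.

Otherwise (15) holds. With (14), it shows that this case, $E_w'$ and $\max_{t_w\le s\le t_0}X_w(s)\ge x$ occur together with probability at most $\mathrm{poly}(K)e^{-\theta x}$. Taking $x=K-C$ and using (3), we obtain $\mathbb P(E_w^c)\le\mathrm{poly}(K)e^{-\theta K}$ by induction. Taking general $x\le K$ then proves the lemma. ∎

*Proof of Theorem 3.* Let $y$ be the optimal dual solution of $\mathcal P$. It vanishes at the roots and satisfies $y_u+y_m=v_{um}$ on the forest. It is positive at all other nodes, because the optimum is unique and non-degenerate. The gap between $T\cdot OPT(\mathcal P)$ and the expected utility of JSQ-K equals

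$$\sum_uy_u\,\mathbb E[\text{jobs of }u\text{ not completed}]+\sum_my_m\,\mathbb E[\text{unused service of }m].$$

With $\mathcal D=\sum_w\mathbb ED_w(T)$, this gap is $\Omega(\mathcal D)$ and $O(\mathcal D+K)$.

(a) Choose $1/\kappa<\theta<\min_w\theta_w$. Lemma 4 gives $\mathcal D\le O(K)+T\,\mathrm{poly}(K)e^{-\theta K}=O(\log T)$. This proves (a). It also shows that the optimal policy earns $T\cdot OPT(\mathcal P)-O(\log T)$, so for (b) it suffices to bound $\mathcal D$ from below.

(b) Let $w$ attain the maximum in $\kappa^-$, and put $\eta_w=-\theta_w$. Going down $\mathcal T_w$, let $\eta_z$ minimize $\Phi_z$ on $[-\eta_{p(z)},\infty)$. Define $\tilde\nu_z=\varphi_z'(\eta_z)$ and $\tilde r_z=\Phi'_z(\eta_z)$.

By convexity, $\tilde r_w<0$. For $z\ne w$, we have $\tilde r_z=\Gamma_z'(-\eta_{p(z)})\ge0$ and $(\eta_z+\eta_{p(z)})\tilde r_z=0$. Differentiating (5) gives $\tilde\nu_z=\tilde r_z+\sum_{z'\in\mathrm{ch}(z)}\tilde r_{z'}$. Summing over $\mathcal T_w$, we obtain

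$$\sum_z\varphi_z(\eta_z)=\Phi_w(-\theta_w)=0,\qquad\sum_z\eta_z\tilde\nu_z=\theta_w|\tilde r_w|. \tag{16}$$

Start from any reachable state and run for $t_0$ slots. By Lemma 4, for large $K$, all deviations are then at most $\sqrt K$ with probability at least $1/2$. Restart the clock, and put $t_2=\lceil(d_wK+K^{3/4})/|\tilde r_w|\rceil$. Let $\mathcal E$ be the event that $|S_z(t)-\tilde\nu_zt|\le K^{2/3}$ for all $z\in\mathcal T_w$ and $t\le t_2$.

Tilt the increments of each $S_z$ exponentially by $\eta_z$. Under the tilted law, Kolmogorov's inequality gives $\mathcal E$ probability $1-o(1)$. Changing the measure back and using (16),

$$\mathbb P(\mathcal E)\ge\exp\big(-t_2\theta_w|\tilde r_w|-O(K^{2/3})\big)=\exp\big(-d_w\theta_wK-o(K)\big).$$

Suppose that the deviations start at most $\sqrt K$, that $\mathcal E$ occurs, and that there is no loss by time $t_2$. Lemma 1 and induction give $U_z(t)=\tilde r_zt+O(K^{2/3})$ for every proper descendant $z$ of $w$. Then (1) gives

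$$X_w(t_2)\ge|\tilde r_w|t_2-O(K^{2/3})>d_wK+Cn,$$

which is impossible.

So each block of $t_0+t_2=O(K)$ slots contains a loss with probability at least $\exp(-K/\kappa^--o(K))$. Summing over blocks gives $\mathcal D\ge T^{1-\kappa/\kappa^--o(1)}$. ∎
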